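\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\sT}{\mathsf T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{Activation sparsity is worth depth:\\ turning sparse induced norms into spectral norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
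Sparsity-aware analyses of ReLU networks replace the spectral norm of each layer by the largest norm of a small sub-matrix. We ask whether the resulting gain in normalized margin survives when the network may be rewritten, and we show that the answer is decided by depth. Every sparsely activated network can be converted, in polynomial time, into a deeper one that approximates it on all sparsely activating inputs and whose product of \emph{spectral} norms is essentially the original product of \emph{sparse} norms. The conversion needs no stability of activation patterns and never computes a sparse norm, which is NP-hard. Its cost in depth is the squared ratio of the two norms, and the exponent two is optimal. Indeed, we give a classification problem on which one hidden layer of width $2d$ with $a=d^{o(1)}$ active neurons has constant sparse-normalized margin, while a spectrally normalized margin of $a^{-\alpha}$, for $0\le\alpha<1/2$, requires depth $d^{1-2\alpha-o(1)}$ at any width.
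\end{abstract}

\section{Introduction}
Norm-based guarantees for a deep network measure its margin in units of the product of the spectral norms of its layers. This normalized margin sets the scale of generalization bounds \citep{bft,nbs,shamir}, and it is also a certified radius of robustness \citep{tsuzuku}. The product is easy to compute and bounds the sensitivity at every input, but it is often far too large. Data-dependent analyses therefore replace it with local quantities \citep{nk,weima}.

\citet{ms-robust,ms} proposed a local quantity based on activation sparsity. If few neurons fire on each input, only a small sub-matrix of each layer acts, and the spectral norm can be replaced by a \emph{sparse induced norm}. The statistical benefit of sparse activations has since been studied for one hidden layer \citep{awasthi,li}. For a given network, sparse norms can be smaller than spectral norms by a polynomial in the width at every layer. They also have two drawbacks. They are intractable, so that \citet{ms} use an upper bound based on the Babel function. Their use is also confined to a \emph{sparse local radius} within which the inactive neurons stay inactive.

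A comparison on one fixed network leaves the basic question open, since a predictor has many parametrizations. Can sparsity certify a margin that spectral norms cannot certify for \emph{any} network? Or is every sparse network a spectrally normalized network written in another way?

\textbf{Our contributions.} We show that sparsity can always be exchanged for depth, and we determine the rate of exchange.
\begin{enumerate}
\item \emph{Depth suffices} (Theorem~\ref{thm:upper}). For arbitrary weights and any number of layers, the product of sparse norms can be realized as the product of spectral norms of a polynomially larger network. The loss is the square root of a logarithm per layer. There is no loss at all if the sparse norms are measured on sub-matrices enlarged by a factor independent of the width. A layer costs depth proportional to the squared ratio of its spectral norm to its sparse norm.
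\item \emph{That much depth is necessary} (Theorem~\ref{thm:lower}). On a sparse coding problem, one hidden layer of width $2d$ with $a$ active neurons has constant sparse-normalized margin. Networks of unlimited width need depth $d^{1-o(1)}$ to match it with spectral norms. At depth $d^{o(1)}$ they lose a factor $a^{1/2-o(1)}$.
\item \emph{The benefit of sparse norms is available in polynomial time} (Corollary~\ref{cor:search}). The Lipschitz bound of the converted network is global and unconditional. It requires neither the Babel function nor a sparse local radius.
\end{enumerate}

\textbf{Manuscript organization.} Section~\ref{sec:warm} treats one layer and explains the construction. Section~\ref{sec:main} states the main results and relates them to earlier work, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Notation and definitions}
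We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_0$ for the number of nonzero entries. The letter $C$ denotes a sufficiently large universal constant, which may change between occurrences. The ReLU is $\sigma(t)=\max\{t,0\}$, and $\soft_\theta(t)=\sigma(t-\theta)-\sigma(-t-\theta)$. Both act entrywise.

A \emph{network} $f$ of depth $L$ is a composition of $L+1$ affine maps with a ReLU between consecutive ones. We denote by $\Lambda(f)$ the product of the spectral norms of their linear parts. Biases are unrestricted, and $f$ is $\Lambda(f)$-Lipschitz.

\begin{definition}[Sparse induced norm, \citealp{ms}]
For $W\in\R^{d'\times d}$ and positive integers $a',a$, let $\norm{W}_{[a',a]}$ be the largest spectral norm of a sub-matrix with at most $a'$ rows and at most $a$ columns.
\end{definition}

We index by active coordinates, so this is $\norm{W}_{(d'-a',d-a)}$ in the original notation. Splitting into blocks gives $\norm{W}_{[4a',4a]}\le4\norm{W}_{[a',a]}$.

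\subsection{Learning theoretic framework}
Inputs lie in the unit ball and labels are $y\in\{\pm1\}$. The margin risk under a distribution $\cD$ is $R_\gamma(f)=\Pr_{\cD}(yf(x)<\gamma)$, and $\gamma/\Lambda(f)$ is the corresponding \emph{spectrally normalized margin}.

The networks to be converted are bias-free, as in \citet{ms}:
\[
x_0=x,\qquad x_k=\sigma(W_kx_{k-1})\in\R^{d_k}\quad(1\le k\le K),\qquad h(x)=x_{K+1}=W_{K+1}x_K\in\R .
\]
Given active sizes $\mathbf a=(a_0,\dots,a_{K+1})$ with $a_0=d_0$ and $a_{K+1}=1$, the \emph{sparsely activating} inputs are
\[
\mathcal X(h,\mathbf a)=\{x:\ \norm{x}\le1,\ \norm{x_k}_0\le a_k\text{ for all }k\}.
\]
The \emph{sparse-normalized margin} is $\gamma/\prod_k\norm{W_k}_{[a_k,a_{k-1}]}$.

\section{Warm up: one sparse feed-forward map}\label{sec:warm}
A map $z\mapsto\sigma(Wz)$ with small sparse norm is nonexpansive on the sparse inputs that have sparse outputs. By Kirszbraun's theorem it has a nonexpansive extension to the whole space. The next lemma approximates such an extension by a small network whose spectral norms exhibit the Lipschitz bound.

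\begin{lemma}\label{lem:layer}
Let $W\in\R^{d'\times d}$, $\kappa\ge1+\norm W$ and $\epsilon\in(0,\frac12]$, and let $\phi$ be the ReLU or the identity. Fix $a,a'$ and one of the conditions
\[
\text{\rm(i)}\ \ C\sqrt{\log(1/\epsilon)}\,\norm{W}_{[a',a]}\le1,
\qquad\qquad
\text{\rm(ii)}\ \ \norm{W}_{[Ba',Ba]}\le1,\quad B=\lceil\epsilon^{-C}\rceil .
\]
With $\mathrm{poly}(d,d',\kappa,1/\epsilon)$ arithmetic operations, and without checking the condition, one can construct a network $G:\R^d\to\R^{d'}$ with the following properties.
\begin{enumerate}
\item \textbf{Unconditional bounds.} $\Lambda(G)\le1$, the depth is at most $\kappa^2\epsilon^{-C}$, and the width is at most $(d+d')\kappa^2\epsilon^{-C}$.
\item \textbf{Accuracy.} If the condition holds, then $\norm{G(z)-\phi(Wz)}\le\epsilon$ whenever $\norm z\le1$, $\norm z_0\le a$ and $\norm{\phi(Wz)}_0\le a'$.
\end{enumerate}
\end{lemma}

To see the idea, stack an input and an output as $s=(z,y)$ and put
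\begin{equation}\label{eq:q}
S=\begin{pmatrix}0&W^\top\\W&0\end{pmatrix},\qquad M=I-S,\qquad q(s)=\tfrac12s^\top Ms=\tfrac12\norm s^2-y^\top Wz .
\end{equation}
Let $\Delta s=(\Delta z,\Delta y)$ be the difference of two input--output pairs. The ReLU satisfies $\norm{\Delta y}^2\le\Delta y^\top W\Delta z$, so $\norm{\Delta z}^2-\norm{\Delta y}^2\ge2q(\Delta s)$. We would like to know that $q(\Delta s)\ge0$, although $q$ is indefinite.

Run the soft-thresholded descent $s\leftarrow s-\eta\soft_\theta(Ms)$ from both pairs, with the same slowly decreasing threshold. For a small step size this can only decrease $q(\Delta s)$, whatever $W$ is. If both trajectories reach the origin, then $q(\Delta s)$ was nonnegative at the start. Each input thus supplies its own half of a proof of the Lipschitz inequality. The sparse norm is used only to show that the trajectory does reach the origin. We place the whole trajectory among the variables of a strongly monotone equilibrium problem, and $G$ is an unrolled solver for that problem.

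\section{Exchanging sparsity for depth}\label{sec:main}

\subsection{Depth suffices}
\begin{theorem}\label{thm:upper}
Let $h$ and $\mathbf a$ be as above, let $\epsilon\in(0,\frac12]$, and put $\epsilon'=\epsilon/(K+1)$. Let $\xi_1,\dots,\xi_{K+1}>0$ and $\zeta=\prod_k\xi_k$. Fix one of the conditions
\begin{enumerate}
\item[\rm(i)] $\xi_k\ge C\sqrt{\log(1/\epsilon')}\,\norm{W_k}_{[a_k,a_{k-1}]}$ for all $k$;
\item[\rm(ii)] $\xi_k\ge\norm{W_k}_{[Ba_k,Ba_{k-1}]}$ for all $k$, where $B=\lceil(1/\epsilon')^{C}\rceil$.
\end{enumerate}
Without checking the condition, one can construct a network $\tilde h$ with $\Lambda(\tilde h)\le\zeta$, depth at most
\[
L=(1/\epsilon')^{C}\sum_{k=1}^{K+1}\Big(1+\frac{\norm{W_k}}{\xi_k}\Big)^2,
\]
and width at most $L\max_kd_k$, using a number of operations polynomial in $L\max_kd_k$. If the condition holds, then
\[
|\tilde h(x)-h(x)|\le\epsilon\zeta\qquad\text{for every }x\in\mathcal X(h,\mathbf a).
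\]
\end{theorem}

The following consequence is immediate.

\begin{corollary}\label{cor:margin}
If the chosen condition holds, then for every distribution and every $\gamma>\epsilon\zeta$,
\[
R_{\gamma-\epsilon\zeta}(\tilde h)\le R_\gamma(h)+\Pr\big(x\notin\mathcal X(h,\mathbf a)\big).
\]
The right side also bounds the error of $\tilde h$ under adversarial input perturbations of norm less than $\gamma/\zeta-\epsilon$.
\end{corollary}

\paragraph{Sparsity.} Only the number of active neurons at the unperturbed input matters. Inactive neurons may lie exactly at their thresholds, so the sparse local radius may be zero. The weights need not be random, incoherent, or injective on sparse vectors.

\paragraph{Dependence on depth.} Condition (i) uses the sparse norms at the true active sizes and loses a factor in each layer. Condition (ii) loses nothing for any $K$, and its cost in size is polynomial in $K$. It is useful when the sparse norms change little as the active sizes grow by the factor $B$. Neither the loss in (i) nor the factor $B$ depends on the widths or the active sizes.

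\subsection{Depth is necessary}
Let $g_{y,i}$, for $y\in\{\pm1\}$ and $1\le i\le d$, be independent standard Gaussian vectors in $\R^n$. We call them \emph{atoms}, and they are drawn once. To generate an example, draw a uniform label $y$ and independent uniform indices $i_1,\dots,i_a$, and set
\begin{equation}\label{eq:data}
u=\frac1{\sqrt a}\sum_{m=1}^ag_{y,i_m},\qquad x=\frac12\Big(\frac u{\sqrt n},\,1\Big)\in\R^{n+1}.
\end{equation}
Call the draw \emph{typical} if its indices are distinct and every atom $g$ satisfies
\[
\Big|\frac{\sqrt a}{n}\ip gu-\mathbf 1\{g\text{ was drawn}\}\Big|\le\frac14 .
\]
Let $\cD$ be the law of $(x,y)$ conditioned on a typical draw.

\begin{theorem}\label{thm:lower}
There is a universal constant $C_0$ with the following property. Let $a\ge2$, $n\ge C_0a\log d$ and $1\le r\le\log d$ be integers with $d\ge n^8(21n/r)^r$. With probability at least $0.9$ over the atoms, $\cD$ is supported in the unit ball and both statements below hold.
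\begin{enumerate}
\item A bias-free network $h$ with one hidden layer of width $2d$ has $R_{1/4}(h)=0$, activates exactly $a$ neurons on each example, and satisfies $\norm{W_1}_{[a,n+1]}\le5$ and $\norm{W_2}_{[1,a]}=1$.
\item Let $f$ be any network of depth $L$, of any width and possibly depending on the atoms. If $R_\gamma(f)\le\frac14$ for some $\gamma>0$, then $\bar\gamma=\gamma/\Lambda(f)$ satisfies
\begin{equation}\label{eq:lower}
L+2\ \ge\ a^{-4}\big(a\bar\gamma^2/40\big)^r .
\end{equation}
If each unit of $f$ may instead apply the ReLU, the identity or the absolute value, then \eqref{eq:lower} holds with $(2L+4)^2$ on the left.
\end{enumerate}
\end{theorem}

The last sentence covers MaxMin networks \citep{anil}. Indeed, sorting two numbers amounts to an absolute value on one coordinate, placed between two orthogonal maps. For ReLU networks our two theorems match.

\begin{corollary}\label{cor:match}
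Let $d\to\infty$ with $a=d^{o(1)}$, $\log d=a^{o(1)}$ and $n=\lceil C_0a\log d\rceil$. With probability at least $0.9$ the following holds for networks with margin risk at most $\frac14$ on $\cD$. A constant spectrally normalized margin is attained at depth $O(d/a)$. For fixed $\alpha\in[0,\frac12)$, a spectrally normalized margin $\Omega(a^{-\alpha})$ requires depth $d^{1-2\alpha-o(1)}$.
\end{corollary}

In this example $(\norm{W_k}/\xi_k)^2=O(d/a)$. So the exponent $2$ in Theorem~\ref{thm:upper} cannot be lowered, even with unlimited width and an additional loss of $a^{o(1)}$ in the margin. The separation also holds when $d$ is polynomial in $a$. If $d=a^A$ for a fixed integer $A\ge14$, one may take $r=A-9$ for large $a$, and a constant margin then needs depth $\Omega(d/a^{13})$.

\paragraph{Comparison to related work.}
\citet{ms-robust,ms} compare sparse and spectral norms on a fixed network, whereas our results range over all parametrizations. Universal approximation by Lipschitz architectures is known \citep{anil,murari}. The latter work uses an explicit Kirszbraun extension from a finite set, and in our setting a net of the sparse inputs is exponentially large. \citet{cdpw} obtain Lipschitz compressed sensing decoders from Kirszbraun's theorem. On the negative side, \citet{zhang} prove width-free depth lower bounds for $\ell_\infty$-Lipschitz networks, and the recent preprint \citet{depth} includes depth bounds of order $1/\epsilon$ for $\epsilon$-approximation on an interval. Theorem~\ref{thm:lower} is Euclidean, allows constant classification error, and persists when the Lipschitz bound is relaxed by a polynomial factor. We know of no earlier conversion of sparse induced norms into spectral norms, nor of a separation between the two that holds across parametrizations.

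Several ingredients are borrowed. The quadratic inequality for the ReLU is the one used by \citet{lipsdp}, and monotone equilibrium networks are due to \citet{winston} and \citet{revay}. Treating a descent trajectory as a variable follows variational principles for gradient flows \citep{brezis}. Feeding an input to a solver in small portions follows the transducers of \citet{bjy}. The lower bound uses a pseudo-expectation in the spirit of \citet{barak}, and replaces the summands of a Gaussian one at a time, as in \citet{kane}.

\subsection{Hyper-parameter search}
Computing a sparse norm is NP-hard, because a $0/1$ matrix has $\norm W_{[a,a]}=a$ exactly when it contains an $a\times a$ block of ones. The Babel bound is tractable but can be loose. It equals $a$ for every $d\times d$ sign matrix with $a\le d/2$, while for random signs the sparse norm is $O(\sqrt{a\log d})$. Since the bound $\Lambda(\tilde h)\le\zeta$ is unconditional, we can simply try values of $\xi_k$ and test them on data.

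\begin{corollary}\label{cor:search}
Suppose all $W_k\ne0$, and let $\xi_k^*$ be the smallest values allowed by the chosen condition of Theorem~\ref{thm:upper}. Given a finite sample from $\mathcal X(h,\mathbf a)$, one can find $\xi_k\le2\xi_k^*$ and a network $\tilde h$ with $\Lambda(\tilde h)\le\zeta=\prod_k\xi_k$ such that $|\tilde h-h|\le\epsilon\zeta$ on the sample. Moreover $\zeta\le e\prod_k\xi_k^*$. The number of operations is polynomial in the size of $h$, the sample size and $1/\epsilon$.
\end{corollary}

\section{Conclusion}\label{sec:concl}
At depth far below the width, sparse norms certify margins that spectral norms cannot reach under any parametrization. With enough additional depth, spectral norms recover those margins, globally and in polynomial time. These statements concern the normalized margin. The conversion enlarges the size-dependent factors that also appear in generalization bounds, so we do not claim numerically smaller bounds, and the powers of $1/\epsilon$ are not optimized. We do not know whether condition (ii) can be used with $B$ polylogarithmic in $1/\epsilon$, or whether the exponent $1-2\alpha$ is attained for $0<\alpha<\frac12$.

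\appendix
\section{Missing proofs: the conversion}\label{app:upper}
For Lemma~\ref{lem:layer} it suffices to take $\epsilon\le\frac14$ and to obtain $\Lambda(G)\le1+C\epsilon$ with error $C\epsilon$. One then divides the output by $1+C\epsilon$ and decreases $\epsilon$ by a constant factor. In case (ii) we also replace $W$ by $(1-\epsilon)W$. This moves the target by at most $\epsilon$, preserves its support, and gives $\norm W_{[Ba',Ba]}\le1-\epsilon$. We use the notation \eqref{eq:q}, and note that $\norm M\le\kappa$.

\subsection{Thresholded descent reaches the origin}
Let $\omega\in\R^{d+d'}$ have entries $a^{-1/2}$ on the input block and $(a')^{-1/2}$ on the output block, and put $\norm s_\omega=\sum_i\omega_i|s_i|$. Set $\chi=\frac14$ in case (i) and $\chi=\epsilon$ in case (ii), and define
\[
\eta=\frac1{2\kappa^2},\qquad\varrho_t=(1-\chi\eta)^t,\qquad T=\Big\lceil\frac{15\log(1/\epsilon)}{\chi\eta}\Big\rceil,\qquad H=1+2\eta T .
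\]
For $z$ as in the accuracy statement of Lemma~\ref{lem:layer}, consider
\begin{equation}\label{eq:flow}
s_0=(z,\phi(Wz)),\qquad p_t=\soft_{\varrho_t\omega}(Ms_t),\qquad s_{t+1}=s_t-\eta p_t .
\end{equation}
Under either condition both blocks of $s_0$ have norm at most one. Hence $\norm{s_0}^2\le2$ and $\norm{s_0}_\omega\le2$.

\begin{lemma}\label{lem:flow}
Under either condition,
\[
\sum_{t<T}\eta\norm{p_t}^2\le100,\qquad H\norm{p_T}^2+\norm{s_T}^2+\varrho_T\norm{s_T}_\omega\le C\epsilon^2 .
\]
\end{lemma}

\begin{proof}[Proof under (i)]
Give a set $I$ of coordinates the weight $\sum_{i\in I}\omega_i^2$, and call it \emph{light} if its weight is at most $4$. For light $I,J$ we have $\norm{S_{I,J}}\le\delta:=4\norm W_{[a',a]}$. By (i) we may assume $\delta\le\frac14$ and $\delta^2(2+56\eta T)\le1$.

Let $J_t$ be the union of the supports of $s_0,p_0,\dots,p_t$. The support $J_{-1}$ of $s_0$ has weight at most $2$. We show by induction that $J_t$ is light for $t\le T$.

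Suppose that $J=J_{t-1}$ is light. For $j<t$ both $s_j$ and $p_j$ are supported on $J$, so $p_j=s_j-(Ss_j)_J-e_j$ with $\norm{e_j}\le2\varrho_j$. Therefore $\norm{s_{j+1}}\le(1-\frac34\eta)\norm{s_j}+2\eta\varrho_j$, which gives
\begin{equation}\label{eq:decay}
\norm{s_j}\le4\varrho_j\quad(j\le t),\qquad\norm{p_j}\le\norm{(Ms_j)_J}\le5\varrho_j\quad(j<t).
\end{equation}
The vectors $u_j=s_j/\varrho_j$ satisfy $\norm{u_j}\le4$ and $\norm{u_{j+1}-u_j}=\eta\norm{s_j/4-p_j}/\varrho_{j+1}\le7\eta$. For any light $I$, telescoping the squares and applying Cauchy--Schwarz gives
\begin{align*}
\sum_{i\in I}\max_{j\le t}(Su_j)_i^2
&\le\norm{(Su_0)_I}^2+\sum_{j<t}\norm{(S(u_{j+1}-u_j))_I}\,\norm{(S(u_{j+1}+u_j))_I}\\
&\le\delta^2(2+56\eta T)\le1 .
\end{align*}
Let $i\in J_t\setminus J_{-1}$, and let $j$ be the first time with $(p_j)_i\ne0$. Then $(s_j)_i=0$, so $|(Su_j)_i|>\omega_i$. If these coordinates had total weight above $2$, some subset of them would have weight in $(2,3]$, contradicting the last display. Thus $J_t$ is light.

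It follows that both bounds in \eqref{eq:decay} hold for all $j\le T$, and that $\norm{s_T}_\omega\le2\norm{s_T}$. The lemma follows from $\sum_t\eta\varrho_t^2\le4$, $\varrho_T\le\epsilon^{15}$ and $H\le C\log(1/\epsilon)$.
\end{proof}

\begin{proof}[Proof under (ii)]
We have $\varrho_T\ge\epsilon^{31}$, so we may assume $B\ge32/(\epsilon\varrho_T)^2$. Put $m(s)=\norm s+\norm s_\omega/\sqrt B$. Sort the input block $z$ of a vector $s$ by magnitude and cut it into groups of $Ba$ entries \citep{crt}. The norms of the groups sum to at most $\norm z+\norm z_1/\sqrt{Ba}$. Doing the same for the output block yields
\begin{equation}\label{eq:shell}
|s^\top Ss|\le(1-\epsilon)m(s)^2,\qquad\norm{(Ss)_I}\le m(s)
\end{equation}
for every $I$ with at most $Ba$ input and $Ba'$ output coordinates. Since $m(s)^2\le(1+\frac\epsilon2)\norm s^2+(1+\frac2\epsilon)\norm s_\omega^2/B$, we obtain
\begin{equation}\label{eq:restricted}
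q(s)\ge\tfrac\epsilon4\norm s^2-\norm s_\omega^2/(\epsilon B).
\end{equation}

As in the analysis of greedy algorithms \citep{dt}, we track the energy together with an $\ell_1$ norm. Let $V_t=q(s_t)+\varrho_t\norm{s_t}_\omega$. We prove by induction that, for $t\le T$,
\begin{equation}\label{eq:ind}
V_t\le4(1-\eta\epsilon/3)^t,\qquad\norm{s_t}_\omega\le\epsilon B\varrho_t/2 .
\end{equation}
Both hold at $t=0$. If they hold at $t$, then \eqref{eq:restricted} gives
\begin{equation}\label{eq:coercive}
V_t\ge\tfrac\epsilon4\norm{s_t}^2+\tfrac12\varrho_t\norm{s_t}_\omega .
\end{equation}
Also
\[
2q(s_t)=\ip{s_t}{Ms_t}\le\varrho_t\norm{s_t}_\omega+\norm{p_t}\norm{s_t}\le\varrho_t\norm{s_t}_\omega+\norm{p_t}^2/\epsilon+\tfrac\epsilon4\norm{s_t}^2 .
\]
With \eqref{eq:coercive} this yields $V_t\le\frac52\varrho_t\norm{s_t}_\omega+\norm{p_t}^2/\epsilon$. Next, expand $q(s_t-\eta p_t)$, using $\ip{p_t}{Ms_t}=\norm{p_t}^2+\varrho_t\norm{p_t}_\omega$ and $\eta q(p_t)\le\frac14\norm{p_t}^2$. The result is
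\begin{equation}\label{eq:descent}
V_{t+1}\le V_t-\tfrac34\eta\norm{p_t}^2-\eta\epsilon\varrho_t\norm{s_t}_\omega\le(1-\eta\epsilon/3)V_t .
\end{equation}
Finally $\varrho_t\norm{p_t}_\omega\le\norm{Ms_t}^2$, so \eqref{eq:coercive} gives
\[
\varrho_t\norm{s_{t+1}}_\omega\le\varrho_t\norm{s_t}_\omega+\tfrac12\norm{s_t}^2\le16/\epsilon .
\]
By the choice of $B$ this completes the induction.

Summing \eqref{eq:descent} gives $\sum_{t<T}\eta\norm{p_t}^2\le16/3$. Since $V_T\le4\epsilon^5$, \eqref{eq:ind} and \eqref{eq:coercive} give $\norm{s_T}\le4\epsilon^2$, $\varrho_T\norm{s_T}_\omega\le8\epsilon^5$ and $m(s_T)\le6\epsilon^2<\varrho_T\sqrt B$. By \eqref{eq:shell}, fewer than $Ba$ input and $Ba'$ output entries of $Ss_T$ exceed their thresholds in magnitude. Hence $\norm{\soft_{\varrho_T\omega}(Ss_T)}\le m(s_T)$, and so $\norm{p_T}\le10\epsilon^2$. It remains to note that $H\le C\epsilon^{-2}$.
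\end{proof}

\subsection{A monotone equilibrium problem}
Consider variables $v=(z',y,(b_t^+,b_t^-)_{t<T},w)$, with $z'\in\R^d$, $y\in\R^{d'}$ and $b_t^\pm,w\in\R^{d+d'}$. Define linear functions of $v$ by
\[
\hat s_0=(z',y),\qquad\hat p_t=(b_t^+-b_t^-)/\sqrt\eta,\qquad\hat s_{t+1}=\hat s_t-\eta\hat p_t,\qquad Ev=\hat s_T .
\]
Each map $v\mapsto\hat s_t$ has norm at most $\sqrt H$. For an input $z$, let $F^0(v)$ have the following blocks, listed in the order of the variables:
\[
z-z',\qquad Wz'-y,\qquad\sqrt\eta\,(\pm M\hat s_t-\varrho_t\omega)-b_t^\pm,\qquad\kappa\hat s_T-w .
\]
Put
\[
F(v)=F^0(v)+E^\top\big(\tfrac12M\hat s_T-\kappa w\big)=\iota z+c-Av .
\]
Here $\iota$ places $z$ in the first block, and the vector $c$ and matrix $A$ do not depend on $z$. Let $\mathcal K$ be the box given by $|w_i|\le\varrho_T\omega_i/(2\kappa)$, with the entries of $z'$ in $[-10,10]$ and those of $y$ and $b_t^\pm$ in $[0,10]$. If $\phi$ is the identity, the entries of $y$ range over $[-10,10]$ instead.

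\begin{lemma}\label{lem:mono}
For every $W$ we have $\ip v{Av}\ge\frac12\norm v^2$ and $\norm A\le6\kappa H$. Suppose that the conclusion of Lemma~\ref{lem:flow} holds for $z$, and that $\bar v\in\mathcal K$ satisfies $\ip{F(\bar v)}{v-\bar v}\le0$ for all $v\in\mathcal K$. Then $\norm{\bar v}\le C$, and the $y$-block of $\bar v$ is within $C\epsilon$ of $\phi(Wz)$.
\end{lemma}

\begin{proof}
The bound on $\norm A$ is the triangle inequality. In $\ip v{Av}$ the two terms $\kappa\ip w{\hat s_T}$ cancel, leaving
\[
\ip v{Av}=\tfrac12\norm{\hat s_0}^2+\norm b^2+\norm w^2+q(\hat s_0)-q(\hat s_T)-\sum_{t<T}\eta\ip{\hat p_t}{M\hat s_t}.
\]
We have $q(\hat s_t)-q(\hat s_{t+1})=\eta\ip{\hat p_t}{M\hat s_t}-\eta^2q(\hat p_t)$. The last three terms therefore sum to $-\sum_t\eta^2q(\hat p_t)\ge-\eta\kappa\norm b^2\ge-\frac12\norm b^2$. This proves the lower bound.

Using the trajectory \eqref{eq:flow}, define
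\[
v^*=\Big(z,\ \phi(Wz),\ \big(\sqrt\eta\,\sigma(\pm Ms_t-\varrho_t\omega)\big)_{t<T},\ w^*\Big),\qquad w^*=\frac{Ms_T-p_T}{2\kappa}.
\]
Then $v^*\in\mathcal K$, $\norm{w^*}\le\norm{s_T}$ and $\norm{v^*}\le C$. At $v^*$ we have $\hat s_t=s_t$ and $\frac12Ms_T-\kappa w^*=\frac12p_T$.

For $v\in\mathcal K$, all blocks other than $w$ contribute at most zero to $\ip{F^0(v^*)}{v-v^*}$, because $(u-\sigma(u))(t-\sigma(u))\le0$ for $t\ge0$. Hence
\[
\ip{F(v^*)}{v-v^*}\le\varrho_T\norm{s_T}_\omega+\big(\norm{s_T}+\tfrac12\sqrt H\norm{p_T}\big)\norm{v-v^*}\le C\epsilon^2+C\epsilon\norm{v-v^*}.
\]
On the other hand,
\[
\tfrac12\norm{\bar v-v^*}^2\le\ip{F(v^*)-F(\bar v)}{\bar v-v^*}\le\ip{F(v^*)}{\bar v-v^*}.
\]
Together these give $\norm{\bar v-v^*}\le C\epsilon$.
\end{proof}

\subsection{Unrolling without loss}
\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Put $\tau=\epsilon^2/(6\kappa H)^2$ and $N=\lceil1/(\epsilon\tau)\rceil$. Let $\Pi$ be the projection onto $\mathcal K$, and define
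\[
v_0=0,\qquad v_{j+1}=\Pi\big(v_j+\tau F(v_j)\big),\qquad G(z)=\frac1N\sum_{j<N}y_j,
\]
where $y_j$ is the $y$-block of $v_j$. By Lemma~\ref{lem:mono}, $\norm{I-\tau A}^2\le1-\tau/2$. The iteration thus has a fixed point $\bar v$, with $\norm{v_j-\bar v}\le e^{-j\tau/4}\norm{\bar v}$. This point satisfies the variational inequality in Lemma~\ref{lem:mono}. Under either condition we conclude that $\norm{G(z)-\phi(Wz)}\le C\epsilon+C/(N\tau)\le C\epsilon$.

We now write $G$ as a network. After $j$ rounds its state is $(\alpha_jz,v_j,o_j)$, where
\[
\alpha_j^2=(N-j)\tau(1+2\tau),\qquad o_0=0,\qquad o_{j+1}=\sqrt{\tfrac j{j+1}}\,o_j+\sqrt{\tfrac\tau{j+1}}\,y_j .
\]
Thus $G(z)=o_N/\sqrt{N\tau}$. A round is an affine map followed by projection onto a box. For the first and third blocks we choose the box so large that it has no effect when $\norm z\le1$. Projection onto $[l,l']$ is $u\mapsto l'-\sigma(l'-l-\sigma(u-l))$, which takes two ReLU layers with weights $\pm I$.

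To bound the linear part of a round, take an arbitrary state $(\alpha_jz,v,o)$. By Cauchy--Schwarz the third block of its image has squared norm at most $\norm o^2+\tau\norm y^2$. For the second block,
\begin{align*}
\norm{v+\tau(\iota z-Av)}^2
&\le\norm v^2+2\tau\ip z{z'}-\tau\norm v^2+2\tau^2\norm z^2+2\tau^2\norm A^2\norm v^2\\
&\le(1+2\tau\epsilon^2)\norm v^2+\tau(1+2\tau)\norm z^2-\tau\norm y^2 .
\end{align*}
The squared norm of the first block drops by exactly $\tau(1+2\tau)\norm z^2$. Adding the three blocks shows that the linear part has squared norm at most $1+2\tau\epsilon^2$. Including the input and output maps,
\[
\Lambda(G)\le\frac{\alpha_0}{\sqrt{N\tau}}\,e^{N\tau\epsilon^2}\le1+C\epsilon ,
\]
and no condition on $W$ was used for this bound. The depth is $2N\le\kappa^2\epsilon^{-C}$, the width is at most $C(d+d')T$, and all weights are explicit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
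Let $G_k$ be given by Lemma~\ref{lem:layer} for $W_k/\xi_k$, with accuracy $\epsilon'$ and $\kappa\le2(1+\norm{W_k}/\xi_k)$. Take $\phi$ to be the identity when $k=K+1$. Put $\tilde h=\zeta\,G_{K+1}\circ\dots\circ G_1$. Merging consecutive affine maps does not increase the product of norms, so the unconditional claims follow.

Let $\zeta_k=\xi_1\cdots\xi_k$ and $z_k=x_k/\zeta_k$, with $z_0=x$. For $x\in\mathcal X(h,\mathbf a)$, either condition gives by induction
\begin{equation}\label{eq:test}
\norm{z_k}\le1,\qquad\norm{G_k(z_{k-1})-z_k}\le\epsilon' .
\end{equation}
Every $G_k$ is $1$-Lipschitz on its whole input space, so these errors add up to at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:search}]
Treat the layers in order. Start with $\xi_k=\max_{i,j}|W_k[i,j]|\le\xi_k^*$, and multiply it by $1+1/(K+1)$ until \eqref{eq:test} holds on the whole sample. By Lemma~\ref{lem:layer} this happens at the latest when $\xi_k\ge\xi_k^*$. Hence $\xi_k\le(1+1/(K+1))\xi_k^*$. Throughout the search $\norm{W_k}/\xi_k\le\sqrt{d_kd_{k-1}}$, so there are polynomially many trials, each of polynomial cost. The error bound follows from \eqref{eq:test} as above.
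\end{proof}

\section{Missing proofs: the depth lower bound}\label{app:lower}
If each class could be coupled closely to a Gaussian, no Lipschitz function would separate the classes with a large margin. No such couplings exist. We construct instead a bilinear form that behaves like one, up to a small error for each ReLU layer.

Let $\pi$ be the standard Gaussian measure, and let $f^{=j}$ be the Hermite component of $f$ of degree $j$. Until the last subsection we fix one label and write $\nu$ for the uniform measure on its $d$ atoms.

\subsection{PAC-Bayes tools and one atom}
We use the PAC-Bayes theorem in the form of \citet{maurer}. Fix a $[0,1]$-valued loss, a prior $\mathcal P$ and $\delta_0>0$, and take $d\ge8$ independent samples. With probability at least $1-\delta_0$, the empirical and true risks $\hat\ell,\ell$ of every posterior $\mathcal Q$ satisfy
\[
(\sqrt{\hat\ell}-\sqrt\ell)^2\le\mathrm{kl}(\hat\ell\,\|\,\ell)\le\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(2\sqrt d/\delta_0)}d .
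\]
The first inequality is the usual comparison with Hellinger distance. The next lemma is an optimistic rate in the sense of \citet{sst}, proved by the margin argument of \citet{lst}.

\begin{lemma}\label{lem:atom}
With probability at least $0.99$, the following holds for all polynomials $p$ on $\R^n$ of degree at most $r$, all $1$-Lipschitz $\psi:\R\to[0,\infty)$ and all $\delta\in[1/d,1]$:
\[
\E_\nu\psi(p)^2\le(1+\delta)\E_\pi\psi(p)^2+\frac{C\log^2d}{\delta^3d}\norm p_*^2,
\qquad\norm p_*^2:=e^{3r}\sum_{j=1}^r\Big(\frac nr\Big)^j\norm{p^{=j}}_{L^2(\pi)}^2 .
\]
\end{lemma}

\begin{proof}
Except with probability $de^{-n/8}$, all atoms lie in $\Omega=\{g:\norm g^2\le2n\}$. Let $\Phi(g)$ list the orthonormal Hermite polynomials of degrees $1\le j\le r$, each multiplied by $e^{-3r/2}(r/n)^{j/2}$. With $s=r/n$, Mehler's formula gives
\[
\norm{\Phi(g)}^2\le e^{-3r}(1-s^2)^{-n/2}\exp\Big(\frac{s\norm g^2}{1+s}\Big)\le1\qquad(g\in\Omega).
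\]
Constant $p$ are trivial. Otherwise, by shifting and rescaling $\psi$, we may assume that $\E_\pi p=0$ and $\norm p_*=1$. Then $p=\ip w\Phi$ with $\norm w=1$.

For each dyadic $\alpha\le1$, partition $[-3,3)$ into intervals of length $\alpha$. For each union $U$ of these intervals, apply the PAC-Bayes theorem to the loss $\mathbf 1\{g\in\Omega,\ \ip w{\Phi(g)}\in U\}$. Use $\delta_0=\alpha2^{-6/\alpha}/1000$ and the prior $\mathcal N(0,\varsigma^2I)$, where $\varsigma^2=\alpha^2/(2\log(2d))$. The total failure probability is at most $0.002$.

The posterior $\mathcal N(w,\varsigma^2I)$ has divergence $\log(2d)/\alpha^2$. At a point of $\Omega$ it moves $p$ by more than $\alpha$ with probability at most $1/d$. Given $Z\subseteq[-1,1]$, let $U$ consist of the intervals that meet the closed $\alpha$-neighborhood of $Z$. We obtain
\begin{equation}\label{eq:sets}
\sqrt{\nu(p\in Z)}\le\sqrt{\pi(\operatorname{dist}(p,Z)\le3\alpha)}+\frac{C\sqrt{\log d}}{\alpha\sqrt d}.
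\end{equation}
Rounding down extends this to all $\alpha\in(0,1]$.

Put $\delta'=\delta/8$. We claim that
\begin{equation}\label{eq:l2}
\norm{\psi(p)}_{L^2(\nu)}\le\frac{\norm{\psi(p)}_{L^2(\pi)}}{1-\delta'}+\frac{C\log d}{\delta'\sqrt d}.
\end{equation}
If $\psi(0)>2/\delta'$, this follows from $\norm{\psi(p)}_{L^2(\nu)}\le\psi(0)+1$ and $\norm{\psi(p)}_{L^2(\pi)}\ge\psi(0)-1$. Otherwise $\psi(p)\le3/\delta'$ on the atoms. For $0<t\le3/\delta'$, apply \eqref{eq:sets} with $Z=\{\psi>t\}\cap[-1,1]$ and $\alpha=\delta't/3$:
\[
\sqrt{\nu(\psi(p)>t)}\le\sqrt{\pi(\psi(p)\ge(1-\delta')t)}+\frac{C\sqrt{\log d}}{\delta't\sqrt d}.
\]
Take norms in $L^2([d^{-1/2},3/\delta'],2t\,dt)$. The range $t<d^{-1/2}$ contributes at most $1/d$ to $\E_\nu\psi(p)^2$, so \eqref{eq:l2} follows. Squaring it with $(u+v)^2\le(1+\frac\delta4)u^2+(1+\frac4\delta)v^2$ proves the lemma.
\end{proof}

\subsection{Sums of atoms}
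Assume the event of Lemma~\ref{lem:atom}. Fix $\beta\in[2/a,1/10]$ and set
\[
\rho=\sqrt{1-\beta},\qquad\lambda=\frac1{1+3\beta},\qquad\vartheta^2=4\beta^{-2}(a\beta)^{-r}.
\]
Let $\mu=\nu^{\otimes a}$. We regard a function on $\R^n$ as a function of $(X_1,\dots,X_a)$ through $u=a^{-1/2}\sum_mX_m$. For $f\in L^2(\pi)$, let $Q=\sum_j\rho^jf^{=j}$ be its Ornstein--Uhlenbeck smoothing. Expand $Q$ in Hermite polynomials of $(X_1,\dots,X_a)$, and delete every term of degree above $r$ in some block $X_m$. Call the remaining polynomial $\sT f$. The operator $\sT$ is linear, $\sT1=1$, and $\sT u_i=\rho u_i$. Define
\[
\mathcal C(b,f)=\E_\mu b\;\E_\pi f+\lambda\Cov_\mu(b,\sT f).
\]

\begin{lemma}\label{lem:pos}
We have $\sd_\mu(\sT f)\le(1+\beta)\sd_\pi(f)$. If $b\ge0$ and $f\ge0$, then
\[
\mathcal C(b,f)\ge-\vartheta\sd_\mu(b)\sd_\pi(f).
\]
\end{lemma}

\begin{proof}
Let $Q^{m,j}$ be the component of $Q$ of degree $j$ in block $m$. Resampling that block with correlation $t$ gives the sums correlation $1-1/a+t/a$. Hence
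\[
\sum_jt^j\,\E_\pi(Q^{m,j})^2=\sum_D\rho^{2D}(1-1/a+t/a)^D\,\E_\pi(f^{=D})^2 .
\]
Comparing coefficients and using $\binom Dj\beta^j(1-\beta)^{D-j}\le1$ gives
\begin{equation}\label{eq:levels}
\E_\pi(Q^{m,j})^2\le(a\beta)^{-j}\Var_\pi f\qquad(j\ge1).
\end{equation}
Write $P=\sT f$. Summing \eqref{eq:levels} over $m$ and $j>r$ gives $\E_\pi(Q-P)^2\le2\beta^{-1}(a\beta)^{-r}\Var_\pi f$.

Apply Lemma~\ref{lem:atom} with $\delta=\beta/(4a)\ge1/(2a^2)$. Since $d\ge n^8(21n/r)^r$ and $n\ge C_0a\log d$, it yields
\begin{equation}\label{eq:one}
\E_\nu\psi(p)^2\le(1+\delta)\E_\pi\psi(p)^2+\delta\sum_{j=1}^r(r/n)^{r-j}\,\E_\pi(p^{=j})^2 .
\end{equation}
In particular $\E_\nu p^2\le(1+2\delta)\E_\pi p^2$. Consider any polynomial of degree at most $r$ in each block. Changing any number of blocks from $\pi$ to $\nu$ multiplies its second moment by at most $(1+2\delta)^a\le1+\beta$. Applied to $\sT(f-\E_\pi f)$, this proves the first claim.

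Now change the blocks one at a time in $\E\,\psi(P)^2$, applying \eqref{eq:one} with the other blocks held fixed. The error terms are second moments of the components $P^{m,j}$ under mixed product measures. They are bounded by the preceding observation and \eqref{eq:levels}. Since $r/n\le1/(2a\beta)$, we get
\begin{align}
\E_\mu\psi(P)^2
&\le(1+\beta)\E_\pi\psi(P)^2+(1+\beta)^2a\delta\cdot2(a\beta)^{-r}\Var_\pi f\nonumber\\
&\le(1+3\beta)\E_\pi\psi(Q)^2+\vartheta^2\Var_\pi f.\label{eq:many}
\end{align}
The second line uses $\psi(P)^2\le(1+\beta)\psi(Q)^2+(1+1/\beta)(P-Q)^2$.

Let $b,f\ge0$ and $\theta>0$. Put $s=\theta\,\E_\mu b$ and $\psi(t)^2=\max_{c\le s}(2ct-c^2)$. This equals $t^2$ for $t\le s$ and $2st-s^2$ otherwise. So $\psi$ is $1$-Lipschitz, and $\psi(t)^2\le2st$ for $t\ge0$. Choose $c=\theta(\E_\mu b-b)\le s$ pointwise. As $Q\ge0$ and $\E_\pi Q=\E_\pi f$, \eqref{eq:many} gives
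\[
-2\theta\Cov_\mu(b,P)-\theta^2\Var_\mu b\le2\theta(1+3\beta)\E_\mu b\;\E_\pi f+\vartheta^2\Var_\pi f .
\]
Divide by $2\theta$, optimize over $\theta$, and multiply by $\lambda\le1$.
\end{proof}

\subsection{Propagation through a network}
Define $\cV(f)=\Var_\mu f+\Var_\pi f$ and the symmetric bilinear form
\[
\cE(f,g)=\E_\mu fg+\E_\pi fg-\mathcal C(f,g)-\mathcal C(g,f),\qquad\cE(f)=\cE(f,f).
\]
If $\mathcal C$ came from a true coupling, $\cE(f)$ would be the mean squared difference of $f$ across it. Expanding gives
\[
\cE(f)=(\E_\mu f-\E_\pi f)^2+\cV(f)-2\lambda\Cov_\mu(f,\sT f).
\]
So $\cE(f)$ is unchanged when a constant is added to $f$. By Lemma~\ref{lem:pos} and $1-\lambda(1+\beta)\ge\beta$,
\begin{equation}\label{eq:psd}
\cE(f)\ge(\E_\mu f-\E_\pi f)^2+\beta\cV(f).
\end{equation}
For vector-valued functions we sum $\cE$ and $\cV$ over the coordinates.

\begin{lemma}\label{lem:prop}
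An affine map with linear part $W$ multiplies $\cE$ and $\cV$ by at most $\norm W^2$. The ReLU and the absolute value do not increase $\cV$, and
\[
\cE(\sigma(f))\le\cE(f)+\min\{\vartheta^2/\beta,\,2\vartheta\}\,\cV(f),\qquad\cE(|f|)\le\cE(f)+4\vartheta\,\cV(f).
\]
\end{lemma}

\begin{proof}
Both forms are positive semidefinite and ignore constants. The first claim is therefore the inequality $\operatorname{tr}(W\Gamma W^\top)\le\norm W^2\operatorname{tr}\Gamma$ for their Gram matrices $\Gamma$. A $1$-Lipschitz map does not increase variance.

For scalar $f$ put $f^\pm=\sigma(\pm f)$. Since $f^+f^-=0$, Lemma~\ref{lem:pos} and Cauchy--Schwarz give $\cE(f^+,f^-)\le\vartheta\sqrt{\cV(f^+)\cV(f^-)}$. By \eqref{eq:psd},
\[
\cE(f^+)=\cE(f)-\cE(f^-)+2\cE(f^+,f^-)\le\cE(f)-\beta\cV(f^-)+2\vartheta\sqrt{\cV(f^+)\cV(f^-)} .
\]
Both bounds for the ReLU follow, because $\cV(f^\pm)\le\cV(f)$. Finally $\cE(|f|)=\cE(f)+4\cE(f^+,f^-)$.
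\end{proof}

\subsection{Completing the proofs}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $C_0$, the following events hold together with probability at least $0.9$.
\begin{enumerate}
\item[(a)] The conclusion of Lemma~\ref{lem:atom} holds for both labels.
\item[(b)] For each label, the mean atom $\bar g$ satisfies $a\norm{\bar g}^2\le1$, and $|\E_\nu\norm g^2-n|\le\frac12$.
\item[(c)] Any $a$ atoms form a matrix of norm at most $2\sqrt n$.
\item[(d)] A draw is typical with probability at least $0.99$.
\end{enumerate}
Event (b) follows from the inequalities of Markov and Chebyshev, since $d\ge n^8$. Event (c) fails with probability at most $(2d)^ae^{-n/8}$, by concentration of the norm of a Gaussian matrix.

For (d), the indices collide with probability at most $a^2/d$. For fixed distinct indices and any atom $g$,
\[
\ip gu=a^{-1/2}\norm g^2\,\mathbf 1\{g\text{ was drawn}\}+\ip g{u'},
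\]
where $u'$ is a centered Gaussian independent of $g$, with covariance at most $I$. By Bernstein's inequality, $g$ violates typicality with probability at most $4e^{-n/(Ca)}\le d^{-3}$. A union bound over atoms and Markov's inequality give (d).

\emph{The sparse network.} A typical draw has $\norm u^2\le\frac54n$, so $\norm x\le1$. Give the neuron indexed by $(y,i)$ the incoming weights $(2g_{y,i}/\sqrt n,\,-1/\sqrt a)$ and the outgoing weight $y/\sqrt a$. Its pre-activation is $\ip{g_{y,i}}u/n-1/(2\sqrt a)$. This is at least $1/(4\sqrt a)$ if the atom was drawn, and at most $-1/(4\sqrt a)$ otherwise. Together with (c), this proves the first statement.

\emph{The lower bound.} Both labels have examples with $yf(x)\ge\gamma$, at distance at most $2$ from each other. Hence $\bar\gamma\le1$. Put $\beta=\bar\gamma^2/20$. If $\beta<2/a$, the right side of \eqref{eq:lower} is below one and there is nothing to prove.

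Otherwise fix a label. By (b), $\norm{\E_\mu u}^2\le1$ and $|\sum_i\Var_\mu u_i-n|\le1$. Since $1-\lambda\rho\le4\beta$,
\[
\cE(u)=\norm{\E_\mu u}^2+n+(1-2\lambda\rho)\sum_i\Var_\mu u_i\le2+8n\beta\le9n\beta .
\]
The input $x$ in \eqref{eq:data}, viewed as a function of $u$, therefore has $\cE(x)\le3\beta$ and $\cV(x)\le1$.

Let $\bar f$ be $f$ clipped to $[-\gamma,\gamma]$. It is a network of depth $L+2$ with the same product of norms. Applying Lemma~\ref{lem:prop} layer by layer, and then \eqref{eq:psd}, gives
\[
(\E_\mu\bar f-\E_\pi\bar f)^2\le\Lambda(f)^2\big(3\beta+(L+2)\vartheta^2/\beta\big).
\]
This holds for both labels, with the same number $\E_\pi\bar f$. So the right side also bounds $(\E\,y\bar f(x))^2$, where the expectation is over an unconditioned draw.

By (d), an unconditioned draw has $yf(x)<\gamma$ with probability at most $0.26$. Thus $\E\,y\bar f(x)\ge0.48\gamma$. Since $(0.48\bar\gamma)^2\ge4\beta$, we conclude that
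\[
L+2\ge\beta^2/\vartheta^2=\tfrac14\beta^4(a\beta)^r\ge4a^{-4}(a\beta)^r,
\]
which implies \eqref{eq:lower}. When absolute values and identities are allowed, $\vartheta^2/\beta$ is replaced by $4\vartheta$ in the layer-by-layer bound. This gives $(2L+4)^2\ge\beta^2/(4\vartheta^2)\ge a^{-4}(a\beta)^r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:match}]
Take $r=\lfloor\log d/\log(21n)\rfloor-8$. For large $d$ it satisfies the hypotheses of Theorem~\ref{thm:lower}, and $r=(1-o(1))\log d/\log a$. Substituting in \eqref{eq:lower} gives the lower bound.

For the upper bound, split the hidden layer into groups of $a$ neurons. This shows that $\norm{W_1}^2$ and $\norm{W_2}^2$ are $O(d/a)$. Apply Theorem~\ref{thm:upper}(i) with $\xi_1=\xi_2=C\sqrt{\log(2/\epsilon)}$, where $\epsilon$ is a constant so small that $\epsilon\zeta\le\frac18$. The resulting network has depth $O(d/a)$, $\Lambda(\tilde h)=O(1)$ and $R_{1/8}(\tilde h)=0$.
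\end{proof}

\end{document}
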